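# The Price of an Approximate Dual Class in Online Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free methods for distributionally robust reinforcement learning (DR-RL) use two function classes, one for values and one for the dual variables of the worst-case backup. The second is assumed accurate only up to an error $\varepsilon$. The regret bound of Ghosh, Atia and Wang charges this error once, as an additive $\varepsilon$ over $K$ episodes.

We determine its true cost. Let the value class be exactly Bellman complete, with robust Bellman–Eluder dimension $d$ for point masses. For a total variation ball of radius $\sigma$, the minimax regret per episode is
$$\widetilde\Theta\Big(\min\{H,1/\sigma\}\,\frac{d\,\varepsilon}{\sqrt{\log K}}\Big)$$
for all $K$ from polynomial size up to $e^{cd}$. The tilde hides powers of $\log(dH/\varepsilon)$ and no function of $K$. The amplification factor is still of order $\sqrt d$ at the end of this range, and it collapses to $\widetilde O(1)$ by $K=e^{\widetilde O(d)}$. The same factor governs $\chi^2$ and KL balls, through a square root and an inverse logarithm respectively.

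## 1 Introduction

Online reinforcement learning improves a policy by interacting with an environment, and the policy can fail if the dynamics later change. DR-RL guards against this by optimizing the worst-case return over a ball of transition kernels.

In a large problem the learner may never see a state twice, so it cannot compute worst-case backups state by state. The usual remedy is to write the backup in dual form and fit the dual variables from a class $\mathcal G$ [2, 3]. Ghosh, Atia and Wang [1] bring this method online. They introduce the robust Bellman–Eluder (BE) dimension $d$ and state the bound
$$\mathrm{Regret}(K)\le\widetilde O\big(\sqrt{dH^2B^2K}+\varepsilon\big).\tag{1}$$
Here $B$ bounds the dual integrand, and $\varepsilon=\varepsilon^{\rm dual}$ is the on-policy excess dual loss of $\mathcal G$.

Dual variables are quantities such as conditional quantiles, which a tractable class will rarely represent exactly. This raises the following question:

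> *When the value class is exact and the dual class is not, how much must a learner lose, and how much of that loss can further interaction recover?*

Our contributions are as follows.

**A lower bound for every algorithm.** For $K\le e^{cd}$, the dual error is paid in every episode and is multiplied by $d/\sqrt{\log K}$ (Theorem 1). The hard instances have dimension at most $d$ for both distribution families of [1]. In particular, no algorithm satisfies (1).

**A matching algorithm.** An elimination method attains this factor up to $\log(dH/\varepsilon)$ (Theorem 2). Its analysis rests on a Ramsey-type inequality for the eluder dimension.

**The sample–accuracy trade-off.** For total variation, reducing the amplification to $a$ takes $\exp(\widetilde\Theta(\min\{d,d^2/a^2\}))$ episodes, apart from a polynomial term (Corollary 1). On this scale, reaching the familiar factor $\sqrt d$ costs as much as removing the amplification.

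## 2 Related Work

**Dual classes in DR-RL.** Approximate dual realizability comes from offline and hybrid DR-RL [2, 3], where coverage controls its effect. For online robust games, [4] states an additive dual term, as in (1). The bound in [5] contains $HK\varepsilon$, but is conditional on optimism and on an occupancy-transfer assumption. The lower bounds in [6, 7] concern states that nominal data rarely reach. We know of no earlier lower bound in terms of the dual error.

**Misspecification in non-robust RL.** For linear features with uniform error $\varepsilon$, the works [8, 9, 10] give an upper bound of order $\sqrt d\,\varepsilon$ and a lower bound of order $\varepsilon\sqrt{d/\log K}$. The factor $\sqrt d$ also appears for Bellman rank [11] and BE dimension [12]. Li and Yang [13] obtain it for the eluder dimension when four on-policy moments of the error are bounded. A factor $d$ is known when an adversary corrupts rewards adaptively [14].

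**Connections and Distinctions.** Our environment is fixed, and its value class has no error. The lower bound borrows four ideas:

- a good action hidden behind small perturbations [8, 9];
- random labels on states that never recur [15];
- non-convex level sets of risk measures [16];
- rarely reached states [6, 7].

The algorithm combines the elimination scheme of [11], the dual fit of [1, 2], and Scheffé tests [17]. Lemma 4 is a real-valued form of Hanneke's bound on cardinality by eluder dimension [18]. Ramsey arguments for other questions about the eluder dimension appear in [19].

## 3 Preliminaries and Problem Formulation

### 3.1 Distributionally Robust Markov Decision Process

A robust MDP has finite state and action sets, horizon $H$, known rewards $r_h\in[0,1]$, a fixed initial state $s_1$, and unknown nominal kernels $P^\star_h$. Write $x=(s,a)$. For $\sigma\in(0,1)$ and $V\ge0$, let
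$$\rho(P,V)=\min\{\mathbb E_QV:\ Q\in\Delta(\mathcal S),\ D_\phi(Q\|P)\le\sigma\}.$$
We consider $\chi^2$ with $\phi(t)=(t-1)^2$, KL with $\phi(t)=t\log t$, and total variation (TV) with $D_\phi=\frac12\|Q-P\|_1$.

For TV we make the standard fail-state assumption [1, 2]. There is a known absorbing state $s_F$ with zero reward, to which the adversary may move mass. All value functions, including candidates, vanish there. Put $H_\sigma=\min\{H,1/\sigma\}$.

### 3.2 Online Distributionally Robust RL

The robust values of a Markov policy satisfy $Q^\pi_h(x)=r_h(x)+\rho(P^\star_h(\cdot|x),V^\pi_{h+1})$ [21]. Optimal values are denoted $Q^\star,V^\star$. In episode $k$ the learner runs $\pi^k$ in the nominal model, and
$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V^\star_1(s_1)-V^{\pi^k}_1(s_1)\big).$$
Let $\mu^\pi_h$ be the nominal law of $(s_h,a_h)$ under $\pi$.

## 4 Robust Bellman Operator with Function Approximation

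**Function approximation.** Let $\mathcal F=\prod_h\mathcal F_h$ be finite, with values in $[0,H]$ and $f_{H+1}=0$. Let $V^f_h(s)=\max_af_h(s,a)$, and let $\pi^f$ be the greedy policy. Define
$$\mathcal T_hf_{h+1}(x)=r_h(x)+\rho(P^\star_h(\cdot|x),V^f_{h+1}),\qquad \xi^f_h=f_h-\mathcal T_hf_{h+1}.$$

**Assumption 1 (Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

It follows that $Q^\star\in\mathcal F$ and $|\xi^f_h|\le H$.

**Robust BE dimension.** As in [1], $\dim(\Xi,\Pi,e)$ is the greatest length of a sequence $(\mu_t,\xi_t)\in\Pi\times\Xi$ such that
$$|\mathbb E_{\mu_t}\xi_t|>e+\Big(\sum_{s<t}(\mathbb E_{\mu_s}\xi_t)^2\Big)^{1/2}\quad\text{for all }t.$$
The robust BE dimension at scale $e$ is $\max_h\dim(\{\xi^f_h:f\in\mathcal F\},\Pi_h,e)$. The family $\Pi$ is either $D_\Delta$, the point masses, or $D_{\mathcal F}$, the laws $\mu_h^{\pi^f}$. Our proofs also apply to the slightly different definition in [12].

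**Dual form.** By Lagrangian duality [2, 22], $\rho(P,V)=\sup_\theta\mathbb E_P\,\ell(V;\theta)$, where
$$\begin{aligned}\ell(v;\nu)&=\min\{v,\nu\}-\sigma\nu,&&\nu\ge0&&\text{(TV)},\\ \ell(v;\eta,\nu)&=\inf_{t\ge0}\{tv+\eta(\phi(t)-\sigma)+\nu(1-t)\},&&\eta>0,\ \nu\in\mathbb R&&(\chi^2,\text{ KL}).\end{aligned}\tag{2}$$
Thus $\rho$ depends only on the law of $X=V(s')$. We call it the *robust mean* $\rho[X]$. For TV it is the mean after the top $\sigma$ of the mass is moved to $0$.

The robust mean is monotone in the stochastic order. It is continuous along segments of laws, being a finite-valued supremum of affine functions. Finally,
$$\rho[X+b]=\rho[X]+\gamma b\qquad(b\ge0),\tag{3}$$
with $\gamma=1-\sigma$ for TV and $\gamma=1$ otherwise. Shifting $\nu$ by the same $b$ leaves the duality gap unchanged.

Let $\mathcal G=\prod_h\mathcal G_h$, where each $\mathcal G_h$ is a finite set of maps from pairs $x$ to multipliers. Put
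$$\mathrm{gap}_h^{f,g}(x)=\rho(P^\star_h(\cdot|x),V^f_{h+1})-\mathbb E_{s'\sim P_h^\star(\cdot|x)}\,\ell(V^f_{h+1}(s');g(x))\ \ge0.$$

**Assumption 2 (Approximate dual realizability).** For all $h,f,\pi$, we have $\min_{g\in\mathcal G_h}\mathbb E_{\mu^\pi_h}\mathrm{gap}_h^{f,g}\le\varepsilon$.

**Assumption 3 (Bounded integrand).** For some $B\ge H$, we have $|\ell(V^f_{h+1}(s');g(x))|\le B$ for all $h$, $f$ and $g\in\mathcal G_h$, whenever $P^\star_h(s'|x)>0$.

These are the assumptions of [1], except that we index $\mathcal G$ by the step and require boundedness only on the support. Our TV instances need neither relaxation.

**What the dual class can hide.** For $m\in[\frac18,\frac58]$ and $\sigma\le\frac14$, let $R_m$ be a law on $\{0,1\}$ with robust mean $m$. It exists by continuity.

**Lemma 1 (Hidden value).** Let $\sigma\le\frac14$ and $\varepsilon>0$. There are a law $\bar P$ on $\{0,\frac12,1\}$ with robust mean $m_0\in[\frac14,\frac12]$, a number $b_0=b_0(\sigma)\in(0,\frac18]$, and a multiplier $\bar\theta$ with the following property. For each $b\in[0,b_0]$ there are laws $P_b^+,P_b^-$ on $\{0,\frac12,1\}$ such that:

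- (a) both have robust mean $m_0+b$;
- (b) $\bar P$ is a convex combination of them;
- (c) $\mathbb E\,\ell(X;\bar\theta)\ge m_0-\varepsilon/2$ under both.

For TV, $b_0=\sigma/4$. For $\chi^2$ and KL, (c) also holds under $R_{1/2}$.

**What it cannot hide.** Let $\widehat{\mathbb E}$ average over $n$ episodes of one policy $\pi$. Given $f$ and $h$, let $\hat g\in\mathcal G_h$ maximize $\widehat{\mathbb E}\,\ell(V^f_{h+1}(s_{h+1});g(x_h))$. With $\mathcal W_h=\{\operatorname{sign}(f_h-f_h'):f_h,f_h'\in\mathcal F_h\}$, define
$$\widehat{\mathcal E}_h(f)=\max_{w\in\mathcal W_h}\widehat{\mathbb E}\Big[w(x_h)\big(f_h(x_h)-r_h(x_h)-\ell(V^f_{h+1}(s_{h+1});\hat g(x_h))\big)\Big].\tag{4}$$
Put $\iota=\log(4K^2H|\mathcal F|^3|\mathcal G|/\delta)$ and $\tau_n=\varepsilon+9B\sqrt{\iota/n}$.

**Lemma 2 (Residual estimation).** Under Assumptions 1–3, with probability at least $1-\delta/K$,
$$\big|\widehat{\mathcal E}_h(f)-\mathbb E_{\mu^\pi_h}|\xi^f_h|\big|\le\tau_n\qquad\text{for all }n\le K,\ h,\ f.$$

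## 5 Robust Elimination Algorithm for $\phi$-Divergence Sets

The algorithm keeps an optimistic policy until its estimated residual is about $2\alpha$ times the measurement error. A larger $\alpha$ tolerates more loss but makes each elimination more informative.

> **Algorithm 1.** Input: $\mathcal F,\mathcal G,d,\varepsilon,B,\delta,K$ and a ratio $\alpha\ge2$.
>
> 1. Set $\mathcal V=\prod_h\mathcal F^\circ_h$, where $\mathcal F^\circ_h=\{f_h\in\mathcal F_h:\dim(\mathcal F_h-f_h,D_\Delta,\varepsilon)\le d\}$.
> 2. Begin a round: discard old data and choose $f\in\arg\max_{f\in\mathcal V}V^f_1(s_1)$.
> 3. Run $\pi^f$ once. Compute (4) from the $n$ episodes of the current round.
> 4. If $\widehat{\mathcal E}_h(f)>(2\alpha+1)\tau_n$ for some $h$, remove every $f'$ with $\widehat{\mathcal E}_h(f')>\tau_n$ from $\mathcal V$ and go to 2. Otherwise go to 3.
>
> Stop after $K$ episodes.

## 6 Theoretical Guarantees

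Let $L=\lceil\log_2(2dH/\varepsilon)\rceil$. Each divergence has a modulus $\omega$, a range $x_0$ and an overhead $C$.

| | TV | $\chi^2$ | KL |
|---|---|---|---|
| $\omega(x)$ | $H_\sigma x$ | $\sqrt{(1+\sigma)^Hx}$ | $1/\log(e+1/x)$ |
| $x_0$ | $\sigma^2$ | $(1+\sigma)^{-H}$ | $1$ |
| $C$ | $O(L)$ | $O(H^{3/2})$ | $O(H^3)$ |

**Theorem 1 (Lower bound).** Let $\sigma\le\frac14$. There is $c>0$, absolute for TV and depending only on $\sigma$ otherwise, such that the following holds for all $H\ge4$, $K\ge3$ and $d\ge1$. Put
$$\Lambda=\begin{cases}d/\sqrt{\log K}&\text{if }\log K\le cd,\\1&\text{otherwise,}\end{cases}$$
and suppose $0<\Lambda\varepsilon\le cx_0$. Then there are classes with $|\mathcal F_h|,|\mathcal G_h|\le12K$ and a family of robust MDPs, differing only in $P^\star$, such that:

1. Every member satisfies Assumptions 1–3, with $B=H$ for TV and $B\le H/(c\varepsilon)$ otherwise.
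2. Every member has robust BE dimension at most $d$, at every scale, for both $D_\Delta$ and $D_{\mathcal F}$.
3. Every algorithm has $\mathbb E\,\mathrm{Regret}(K)\ge cK\,\omega(\Lambda\varepsilon)$ on some member.
4. Every algorithm that outputs a policy after $K$ episodes has expected suboptimality at least $c\,\omega(\Lambda\varepsilon)$ on some member.

**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold with $0<\varepsilon\le1$. Let the robust BE dimension for $D_\Delta$ at scale $\varepsilon$ be at most $d\ge1$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le CK\,\omega\Big(\alpha\varepsilon+\alpha B\sqrt{\iota R/K}\Big).$$
The ratio $\alpha$ can be set to give any one of the following:

- (a) $\alpha=O(dL)$ and $R=O(HdL)$;
- (b) $\alpha=O\big(dL/\sqrt{\min\{\log K,d\}}\big)$ and $R=O(HdLK^{1/4})$;
- (c) $\alpha=9$ and $R=O(HK^{1/4})$, provided $\log K\ge6dL$.

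**Technical novelties and implications.** Once $K$ exceeds a polynomial in $B,H,d,1/\varepsilon$ and $\log(|\mathcal F||\mathcal G|)$, the term $\alpha\varepsilon$ dominates. The arguments of $\omega$ in the two theorems then agree up to $O(L)$, outside the transition window $cd<\log K<6dL$.

The lower bound uses two decisions. The first is hard because its useful information is visible only after the second is solved. The second is hard because its useful information lies inside the dual gap. A mirrored state, which the adversary discounts, cancels the main signal in nominal averages and keeps the $D_{\mathcal F}$ dimension small.

**Corollary 1 (Sample complexity, TV).** Let $\sigma\le\frac14$, $H\ge4$, $d\varepsilon\le c\sigma^2$ and $C'L\le a\le d/C'$, for a large absolute constant $C'$. Consider the number of episodes needed for expected suboptimality $aH_\sigma\varepsilon$ under the hypotheses of Theorem 2. In the worst case it is at least
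$$\exp\big(\Omega(\min\{d,d^2/a^2\})\big),$$
and it is at most
$$\exp\big(O(L^5\min\{d,d^2/a^2\})\big)+\mathrm{poly}\big(B,H,d,1/\varepsilon,\log(|\mathcal F||\mathcal G|)\big).$$

**Remark 1 (Relation to (1)).** The proof of (1) enters the per-step dual error as $\varepsilon/(KH)$, although the lemma it invokes gives $\varepsilon$. It also derives its regret decomposition along a worst-case kernel and then uses it along the nominal one. We therefore rely on no result of [1], and Theorem 2 assumes a bound for $D_\Delta$.

**Remark 2 (Linear classes).** Nonlinearity is essential in Theorem 1. Suppose $\mathcal F_h$ has bounded linear features $\Phi\in\mathbb R^{d_{\rm lin}}$ and bounded weights. In a sequence satisfying (8) below, write $\xi_j=\langle\Phi,\vartheta_j\rangle$ and
$$z_j=\mathbb E_{\mu_j}[\operatorname{sign}(\xi_j)\Phi]\big/\mathbb E_{\mu_j}|\xi_j|.$$
Then $\langle z_j,\vartheta_j\rangle=1$ and $|\langle z_j,\vartheta_i\rangle|\le1/\alpha$ for $j<i$. The first $\alpha^2/4$ terms therefore form a linear eluder sequence, whose length is $\widetilde O(d_{\rm lin})$ [20]. So Theorem 2 holds with $\alpha=\widetilde O(\sqrt{d_{\rm lin}})$ and $R=\widetilde O(Hd_{\rm lin})$.

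### 6.1 Comparison

| Work | Source of error | Cost per episode |
|---|---|---|
| [8, 9, 10] | Linear values, uniform | $\widetilde O(\sqrt d\,\varepsilon)$ and $\Omega(\varepsilon\sqrt{d/\log K})$ |
| [13] | General values, four moments | $\widetilde O(\sqrt{dH^3}\,\varepsilon)$ |
| [1], as stated | Dual class | $\widetilde O(\varepsilon/K)$ |
| [5], conditional | Dual class | $O(H\varepsilon)$ |
| **Here**, TV, $\log K\le cd$ | Dual class | $\widetilde\Theta(H_\sigma d\varepsilon/\sqrt{\log K})$ |
| **Here**, TV, $\log K\ge6dL$ | Dual class | $\widetilde\Theta(H_\sigma\varepsilon)$ |

## 7 Conclusion

An exact value class does not protect a robust learner from an inexact dual class. With polynomially many episodes the dual error is amplified almost linearly in $d$, and removing the amplification takes exponentially many.

Our bounds leave logarithmic gaps, and gaps polynomial in $H$ for $\chi^2$ and KL. We do not claim that the statistical term in Theorem 2 is optimal, or that Algorithm 1 is computationally efficient.

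## 8 Appendix

For $\chi^2$ and KL, let $\psi(p)$ be the largest probability the adversary can give to an event of nominal probability $p$. The function $\psi$ is continuous, with $\psi(0)=0$ and $\psi(\frac12)>\frac12$. For $p\le\frac12$ and $\sigma\le\frac14$,
$$\psi_{\chi^2}(p)=p+\sqrt{\sigma p(1-p)},\qquad\psi_{\rm KL}(p)\ge\sigma/\log(1/p).\tag{5}$$
The second bound uses $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le p'\log(1/p)$ for $p'\ge p$. Also, $\psi_{\chi^2}(1/(1+\sigma))=1$.

### 8.1 Proof of the main results

#### Proof of Lemma 1

For TV, define
$$P_b^\pm(X=1)=\sigma\pm4b,\qquad P_b^\pm(X\ge\tfrac12)=\tfrac34\mp2b.$$
These are valid laws for $b\le\sigma/4$, and their midpoint $\bar P$ does not depend on $b$. Their robust mean is
$$\tfrac12(\tfrac34\mp2b-\sigma)+\tfrac12(\pm4b)_+=m_0+b,\qquad m_0=\tfrac12(\tfrac34-\sigma).$$
The multiplier $\nu=\frac34$ gives $\mathbb E\ell=\frac12(\frac34\mp2b-\sigma)\pm b=m_0$.

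For $\chi^2$ and KL, let $P_t=(1-t)\delta_{1/2}+tR_{1/2}$ for $t\in[0,1]$. Both endpoints have robust mean $\frac12$, and the worst case for $R_{1/2}$ is uniform on $\{0,1\}$.

By joint convexity, the law $(\frac14,\frac12,\frac14)$ has divergence at most $\sigma/2$ from $P_{1/2}$. Its mean is $\frac12$, and moving a little mass from $1$ to $0$ keeps it feasible. Hence $m_0:=\min_t\rho[P_t]<\frac12$. Each $P_t$ stochastically dominates $X/2$ for $X\sim R_{1/2}$, so $m_0\ge\frac14$.

Let $\bar P$ attain the minimum, and set $b_0=\min\{\frac18,\frac12-m_0\}$. The intermediate value theorem gives $P_b^\pm$ on either side of $\bar P$. Finally, $\mathbb E_{P_t}\ell(X;\theta)$ is affine in $t$, and concave and continuous in $\theta$. By Sion's minimax theorem, $\sup_\theta\min_t\mathbb E_{P_t}\ell=m_0$. This gives (c) along the whole segment. ∎

#### Proof of Lemma 2

For fixed $g$ and $w$, the summands in the dual fit and in (4) are bounded by $2B$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/K$ all these averages are within $e_n=2B\sqrt{2\iota/n}$ of their means. Assumption 2 then gives $\mathbb E\,\mathrm{gap}_h^{f,\hat g}\le\varepsilon+2e_n$.

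The population version of the average in (4) is $\mathbb E[w(\xi_h^f+\mathrm{gap}_h^{f,\hat g})]$. Since the gap is nonnegative, the average is within $\varepsilon+3e_n\le\tau_n$ of $\mathbb E[w\xi^f_h]$. By completeness $\operatorname{sign}(\xi^f_h)\in\mathcal W_h$, so $\max_w\mathbb E[w\xi_h^f]=\mathbb E|\xi_h^f|$. ∎

#### Proof of Theorem 1

Implied constants are absolute for TV and depend only on $\sigma$ otherwise. Steps 1–7 treat the case $\log K\le cd$.

**Step 1: The instances.** Set
$$N=12K,\qquad n=\lfloor d/288\rfloor,\qquad M=\lfloor n/(C_0\log N)\rfloor.$$
Here $C_0\ge96^2$, and for $\chi^2$ and KL we also require $12/\sqrt{C_0}\le\psi(\frac12)-\frac12$. For small $c$ we have $M\ge500$ and $\Lambda\lesssim\sqrt{nM}\le\Lambda$. Take $\zeta\in[M]^{N\times N}$ and $\beta\in\{0,1\}^{N\times N}$ from Lemma 6. Let $q=\sigma$ for TV and $q=\frac12$ otherwise.

The action set is $[N]$. A *block* with secret $i\in[N]$ takes three steps.

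1. The *root* pays $0$. Action $j$ leads to a *middle state* $y=(j,\kappa,z,u)$ with independent coordinates. The coordinate $\kappa$ equals $+1$ or $-1$ with probability $q$ each, and $0$ otherwise. The coordinate $z$ is uniform on $[M]$, and the *tag* $u$ is uniform on $[4K^2]$. All such tuples are states, including those of probability zero.

2. A middle state pays $\mathbf 1[\kappa=-1]$. Action $a$ leads to an *outcome* in $\{0,\frac12,1\}$, by a law with robust mean $m_0+\varphi_i(y,a)$, where
$$\varphi_i(y,a)=\Delta_1\kappa\mathbf 1[j=i]+\Delta_2|\kappa|\mathbf 1[z=\zeta_{ij}]+\Delta_3(1+\beta_{ij})\mathbf 1[a=i]+\Delta_4\beta_{ia}.\tag{6}$$
If $i\in\{j,a\}$, this law is $R_{m_0+\varphi_i(y,a)}$. Otherwise the pair is *hidden*. Then $b=\varphi_i(y,a)\ge0$, and the law is $P_b^+$ or $P_b^-$ according to a sign attached to the pair.

3. Outcome $o$ pays $o$ and moves to the next root. After the last block it moves to an absorbing zero-reward state $s_F$.

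For TV, concatenate $J=\lfloor H_\sigma/3\rfloor$ blocks, starting at $s_1$, and put $p=1$.

For $\chi^2$ and KL, use one block, preceded by a zero-reward path of $H-3$ steps. Step $l$ of the path continues with probability $p_l$. Otherwise it moves to an absorbing safe state that pays $1$ per step. For $l\ge2$, take $p_l=1/(1+\sigma)$ for $\chi^2$ and $p_l=1$ for KL, so that $\psi(p_l)=1$. Put $p=\prod_lp_l$.

A state that is not in use at a given step pays $0$ and moves to $s_F$. An instance is a choice of secrets and signs.

**Step 2: The magnitudes.** Impose
$$pq\Delta_1=\varepsilon\sqrt{nM}/80.\tag{7}$$
For TV this defines $\Delta_1$, and $\Lambda\varepsilon\le c\sigma^2$ gives $\Delta_1\le b_0/2$. Otherwise take $\Delta_1=\min\{b_0/2,1/100\}$. Then (7) defines $p_1$, and $\varepsilon\le p_1\le\frac12$ for small $c$.

Set $\Delta_2=12\Delta_1\sqrt{M/n}$. With $X=\mathbf 1[\kappa=-1]+\Delta_2|\kappa|\mathbf 1[z=1]$, define
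$$\Gamma=\rho[X+\kappa\Delta_1]-\rho[X],\qquad\Delta_3=\frac{24\Gamma}{\gamma\sqrt n},\qquad\Delta_4=\frac{24\Delta_3}{\sqrt n}.$$

For TV the adversary removes exactly the event $\kappa=-1$, so $\Gamma=q\Delta_1$. For $\chi^2$ and KL, dropping the $\Delta_2$ term leaves two-valued variables. This shows that $\Gamma$ is within $\Delta_2$ of $(2\psi(\frac12)-1)\Delta_1$. Also $\Gamma\le\Delta_1$, by monotonicity and (3).

In all cases, therefore, $q\Delta_1\lesssim\Gamma\le2q\Delta_1$. The bounds $500\le M\le n/96^2$ now give
$$\Delta_{l+1}\le\Delta_l/8\ \ (l=1,2,3),\qquad\gamma\Delta_3\le\Gamma/8,\qquad\Delta_4\le16q\Delta_1/\sqrt{nM}.$$
In particular $|\varphi_i|\le2\Delta_1\le b_0$, so the laws in Step 1 exist.

**Step 3: Completeness.** Let $W$ be the optimal value of the state following a block. By (3),
$$Q^\star(y,a)=\mathbf 1[\kappa=-1]+m_0+\varphi_i(y,a)+\gamma^2W.$$
The unique maximizer is $a=i$. Since $z$ is uniform, applying (3) again gives
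$$Q^\star(\text{root},j)=\rho[X]+\gamma(m_0+\Delta_3)+\gamma^3W+\chi_i(j),\qquad\chi_i(j):=\Gamma\mathbf 1[j=i]+\gamma\Delta_3\beta_{ij}.$$
The unique maximizer is $j=i$, with margin at least $\Gamma/2$. As $\beta_{ii}=0$, the maximum does not depend on $i$. By backward induction, $W$ is the same in all instances.

Let $\mathcal F_h$ consist of the functions $Q^\star_h$ of all instances. It has at most $N$ members at root and middle steps, and one member elsewhere.

At a middle step, $\mathcal F_{h+1}$ is a singleton whose backup is the true $Q^\star_h$. At any other step the kernel is common to all instances, so $\mathcal T_h$ maps each instance's $Q^\star_{h+1}$ to its $Q^\star_h$. Thus Assumption 1 holds.

**Step 4: The dual class.** At a non-middle step, include for each $f_{h+1}$ a map that is $\varepsilon/2$-optimal at every pair.

At a middle step, include one map for each secret $i$. It uses $\bar\theta$, shifted by $\gamma W$, on the pairs hidden under $i$, and $\varepsilon/2$-optimal multipliers elsewhere. It does not depend on the signs.

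By Lemma 1, the map of the true secret has gap at most $\varphi_i+\varepsilon/2$ on hidden pairs. Under any policy its mean gap is therefore at most
$$p\Big(\frac{2q\Delta_2}M+\Delta_4\Big)+\frac\varepsilon2\le\frac{40pq\Delta_1}{\sqrt{nM}}+\frac\varepsilon2=\varepsilon.$$
Thus Assumption 2 holds. For TV all multipliers can be taken in $[0,H]$, so $B=H$. Lemma 7 bounds $B$ in the other cases.

**Step 5: The dimensions.** Every nonzero residual is $\varphi_i-\varphi_{i'}$ or $\chi_i-\chi_{i'}$, extended by zero. Lemma 5 bounds the $D_\Delta$ dimension by $288n\le d$.

A greedy policy reaches a block with probability $p$. It takes one action $j$ at the root and one action $a$ at all middle states. At the root, its mean residual is $p$ times the residual at $j$.

At the middle step, the first term of (6) averages to $0$. The second averages to $2q\Delta_2/M$ for every $i$. So the mean residual is $p$ times the residual at $((j,0,1,1),a)$. Hence the bound for $D_\Delta$ at scale $0$ also applies to $D_{\mathcal F}$.

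**Step 6: Indistinguishability.** Draw the secrets independently and uniformly. Then draw the signs independently, with the mixing weights of Lemma 1(b). Fix one block and condition on the secrets and signs of the others. Compare the learner's run with a reference run in which all middle transitions of this block have law $\bar P$. The reference run is independent of the secret $i$.

Reveal each sign only when it is first used. The first outcome at a hidden pair then has law $\bar P$. So the two runs can be coupled to agree unless the reference run repeats a tag or plays $i$ at this block's root or middle step. These events have probability at most $\frac14$ and $2K/N$. Any policy $\pi$ computed from at most $K$ episodes therefore satisfies
$$\mathbb E\,\pi(i\mid\text{root})\le\frac1N+\frac{2K}N+\frac14\le\frac12.$$

**Step 7: The loss.** Let $\delta_l$ be the suboptimality of $\pi$ at the $l$-th root, and let it be zero after the last block. Monotonicity and Step 3 give
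$$\delta_l\ge\big(1-\pi(i_l\mid\text{root}_l)\big)\Gamma/2+\gamma^3\delta_{l+1}.$$
For TV, $\gamma^{3J}\ge\frac14$. Hence $\mathbb E\delta_1\ge J\Gamma/16\gtrsim H_\sigma\Lambda\varepsilon$ by (7).

For $\chi^2$ and KL, the safe state has the largest possible value. The expected suboptimality at $s_1$ is therefore
$$\prod_l\psi(p_l)\cdot\mathbb E\delta_1\ \ge\ \psi(p_1)\Gamma/4\ \gtrsim\ \omega(\Lambda\varepsilon),$$
by (5) and (7). These bounds apply to each $\pi^k$ and to the output policy. Some instance attains at least the average over the prior, which proves items 3 and 4.

**Step 8: The case $\Lambda=1$.** Use the same architecture with $N=2$, $M=1$ and $\varphi_i=\Delta_1\mathbf 1[j=i]$. Make *every* middle pair hidden, and replace (7) by $p\Delta_1=\varepsilon/2$.

The root function is a constant plus $\gamma\Delta_1\mathbf 1[j=i]$, and Assumptions 1–3 follow as before. At each step the residual class has the form $\{0,\pm D\}$. Within either distribution family, all nonzero values of $|\mathbb E_\mu D|$ coincide. Both dimensions are therefore at most $1$.

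The coupling fails only when a tag repeats, so $\mathbb E\,\pi(i\mid\text{root})\le\frac34$. Step 7, with margin $\gamma\Delta_1$, gives a loss of order at least $\omega(\varepsilon)$. ∎

#### Proof of Theorem 2

**Step 1: Optimism.** There are at most $K$ rounds, and each uses fresh data. So Lemma 2 holds in all of them with probability at least $1-\delta$. We work on this event.

The set $\mathcal F_h-Q^\star_h$ consists of residuals, so $Q^\star$ starts in $\mathcal V$. Its own residuals vanish, so it is never removed. Hence every selected $f$ has $V^f_1(s_1)\ge V^\star_1(s_1)$.

**Step 2: The number of rounds.** Call a sequence $(\mu_j,\xi_j)$ *$\alpha$-separated* if
$$\mathbb E_{\mu_j}|\xi_j|>2\alpha\varepsilon\qquad\text{and}\qquad\mathbb E_{\mu_j}|\xi_i|\le\alpha^{-1}\mathbb E_{\mu_j}|\xi_j|\quad(i>j).\tag{8}$$
When step $h$ ends a round, the selected function has mean absolute residual above $2\alpha\tau_n$. Every survivor has at most $2\tau_n$. The rounds ended by step $h$ therefore give an $\alpha$-separated sequence.

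Lemma 3 now bounds the total number $R$ of rounds. Use $\lambda=8$ for (a), and $\lambda^2=64+8\min\{\log K,d\}$ for (b). For (c), use Lemma 4 and $4^{dL}\le K^{1/4}$.

**Step 3: Nominal residuals.** A round of length $n\ge2$ passed its test after $n-1$ episodes. Its selected function thus satisfies
$$\max_h\mathbb E|\xi^f_h|\le(2\alpha+2)\tau_{n-1}\le3\alpha\big(\varepsilon+13B\sqrt{\iota/n}\big).$$
The final bound is trivial for $n=1$. Let $\bar\xi$ be the average of the left side over all episodes. By Cauchy–Schwarz,
$$\bar\xi\le\bar x:=3\alpha\varepsilon+39\alpha B\sqrt{\iota R/K}.$$

**Step 4: Change of measure.** Fix $\pi=\pi^f$. Let $\widetilde P_h(\cdot|x)$ attain $\rho(P_h^\star(\cdot|x),V^\pi_{h+1})$. Then
$$f_h-Q^\pi_h\le\xi^f_h+\widetilde P_h(V^f_{h+1}-V^\pi_{h+1}).$$
By optimism, the episode's regret is at most $\sum_h\widetilde{\mathbb E}|\xi^f_h|$, where $\widetilde{\mathbb E}$ refers to $(\pi,\widetilde P)$.

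*TV.* Choose $\widetilde P$ to move mass $\sigma$, or all remaining mass, from the best states to $s_F$. Then $\widetilde P\le P^\star$ off $s_F$, and residuals vanish at $s_F$. Hence
$$\widetilde{\mathbb E}|\xi_h^f|\le\min\{\mathbb E|\xi_h^f|,\ H(1-\sigma)^{h-1}\}.$$
The steps $h>\lceil2L/\sigma\rceil$ contribute at most $H^2e^{-2L}\le\varepsilon$. The average regret is at most $3LH_\sigma\bar x+\varepsilon$.

*$\chi^2$.* The likelihood ratio of a trajectory has second moment at most $(1+\sigma)^H$. Hence $\widetilde{\mathbb E}|\xi^f_h|\le\sqrt{(1+\sigma)^HH\,\mathbb E|\xi^f_h|}$. By Jensen's inequality, the average regret is at most $H^{3/2}\omega(\bar x)$.

*KL.* The trajectory laws have divergence at most $\sigma H$. For $t>0$, the Donsker–Varadhan inequality gives
$$t\,\widetilde{\mathbb E}|\xi^f_h|\le\sigma H^2+H\log\mathbb Ee^{t|\xi^f_h|/H}\le\sigma H^2+e^t\,\mathbb E|\xi^f_h|.$$
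For $\bar x\le1$, take $e^t=e+1/\bar x$. The average regret is then at most $H(\sigma H^2+4)\,\omega(\bar x)$. For $\bar x>1$ the claim is trivial.

In all three cases $\omega(39x)\le39\,\omega(x)$, which completes the proof. ∎

#### Proof of Corollary 1

For the lower bound, apply Theorem 1 with $\log K$ a small multiple of $\min\{d,d^2/a^2\}$.

For the upper bound, take $\delta=\varepsilon/H$ and output a uniformly chosen $\pi^k$. The polynomial term ensures $B\sqrt{\iota R/K}\le\varepsilon$, so the expected suboptimality is $O(L\alpha H_\sigma\varepsilon)$. Let $T$ be a large constant times $L^4d^2/a^2$. If $T\le d$, use (b) with $\log K\ge T$. Otherwise use (c), noting that $6dL=O(L^5\min\{d,d^2/a^2\})$. ∎

### 8.2 Key Lemmas

**Lemma 3 (Ramsey-type bound).** Let $\Xi$ be bounded by $H$, with $\dim(\Xi,D_\Delta,\varepsilon)\le d$. Put $m=dL+1$. If $\lambda\ge8$ and $\alpha\ge\max\{128m/\lambda,\,4\lambda\}$, then every $\alpha$-separated sequence in $\Xi$ has length at most $2me^{\lambda^2/32}$.

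*Proof.* Put $y=e^{-\lambda^2/32}\le\frac14$, and suppose the length is $T>2m/y$.

Let $\tilde\mu_j$ be the law proportional to $|\xi_j|\mathbf 1[|\xi_j|>2\varepsilon]\,\mu_j$. By (8), its normalizer is at least $\frac12\mathbb E_{\mu_j}|\xi_j|$. So $\mathbb E_{\tilde\mu_j}|\xi_i/\xi_j|\le2/\alpha$ for $i>j$. Since $e^{-v^2}\ge1-v$ for $v\ge0$,
$$\mathbb E_{\tilde\mu_j}\exp(-\lambda^2\xi_i^2/\xi_j^2)\ge1-2\lambda/\alpha\ge e^{-4\lambda/\alpha}\ge y^{1/m}.\tag{9}$$

We choose indices $0=j_0<j_1<\dots<j_m$ and points $x_t$ in the support of $\tilde\mu_{j_t}$. After $t$ choices, define
$$S_t(i)=\sum_{s\le t}\frac{\xi_i(x_s)^2}{\xi_{j_s}(x_s)^2},\qquad Z_t=\sum_{i>j_t}e^{-\lambda^2S_t(i)}.$$
An index with $S_t(i)>\frac1{16}$ has weight below $y^2$. So if $Z_t>Ty^2$, some index $i>j_t$ has $S_t(i)\le\frac1{16}$. Let $j_{t+1}$ be the first one. By (9), some point $x_{t+1}$ gives
$$Z_{t+1}\ge y^{1/m}Z_t-1-(j_{t+1}-j_t)y^2.$$
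Since $Z_0=T$, for $t<m$ we obtain $Z_t\ge Ty-m-Ty^2>Ty^2$. Thus all $m$ choices can be made.

The numbers $|\xi_{j_t}(x_t)|$ lie in $(2\varepsilon,H]$, which is covered by $L$ intervals of the form $(v,2v]$. One interval contains $d+1$ of them. Restricting to those terms, $S_{t-1}(j_t)\le\frac1{16}$ gives
$$\Big(\sum_{s<t}\xi_{j_t}(x_s)^2\Big)^{1/2}\le\tfrac12|\xi_{j_t}(x_t)|<|\xi_{j_t}(x_t)|-\varepsilon.$$
This contradicts the dimension bound. ∎

**Lemma 4 (Packing).** Every $9$-separated sequence of step-$h$ residuals of functions in $\prod_h\mathcal F^\circ_h$ has length at most $4^{dL}$.

*Proof.* Split $[0,H]$ into $2^L$ intervals of length at most $\varepsilon/\sqrt d$. Suppose $\mathcal F_h^\circ$ contains more than $2^{dL}$ functions at pairwise sup-distance above $4\varepsilon$.

At stage $t$, choose two remaining functions and a point $x_t$ where they differ by more than $4\varepsilon$. Then keep the largest group of functions whose values at $x_t$ lie in one interval. This can be done $d+1$ times. Let $f$ be a final survivor.

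One of the two functions chosen at stage $t$ differs from $f$ by more than $2\varepsilon$ at $x_t$. It differs by at most $\varepsilon/\sqrt d$ at each earlier point. Hence $\dim(\mathcal F_h-f,D_\Delta,\varepsilon)>d$, a contradiction.

So each $\mathcal F_h^\circ$ splits into at most $2^{dL}$ cells of diameter at most $8\varepsilon$. As $\mathcal T_h$ is $1$-Lipschitz in sup norm, the residuals split into at most $4^{dL}$ cells of diameter at most $16\varepsilon$. By (8), two terms of a $9$-separated sequence are more than $16\varepsilon$ apart. ∎

**Lemma 5 (Dimension of the hard classes).** At scale $0$, the classes $\{\varphi_i-\varphi_{i'}\}$ and $\{\chi_i-\chi_{i'}\}$ have $D_\Delta$ dimension at most $288n$.

*Proof.* Write $F_i^1,\dots,F_i^4$ for the four terms of (6). A nonzero value of $|F^l_i-F^l_{i'}|$ lies in $[\Delta_l,2\Delta_l]$. The *level* of a pair $(i,i')$ at a point is the first $l$ for which these terms differ. Since $\Delta_{l+1}\le\Delta_l/8$, level $l$ implies $|\varphi_i-\varphi_{i'}|\in[\Delta_l/2,3\Delta_l]$.

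Take a sequence $(x_t,i_t,i_t')$ as in the definition of dimension. Suppose $72n$ of its pairs have level $l$ at their own points. The defining inequality gives two facts about each such pair:

- (A) It has level at most $l$ at fewer than $36$ earlier points.
- (B) If $l<4$, its terms $F^{l+1}$ differ at fewer than $36\Delta_l^2/\Delta_{l+1}^2$ earlier points.

Join each of these $72n$ terms to the earlier ones described in (A), and color greedily with $36$ colors. One color class contains $2n$ terms. In this subsequence, $F^l_{i_t}-F^l_{i'_t}$ is nonzero at $x_t$ and zero at all earlier points.

These differences are therefore linearly independent, so the edges $\{i_t,i'_t\}$ form a forest. We apply Lemma 6 to the first $n$ points and the last $n$ edges.

- **$l=1$.** The points have $\kappa\ne0$ and, by triangularity, distinct $j$. For some edge, $F^2$ differs at more than $n/(4M)=36\Delta_1^2/\Delta_2^2$ of them. This contradicts (B).
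- **$l=2$.** The points have $\kappa\neq0$ and distinct cells $(j,z)$. For some edge, $F^2$ differs at one of them. This contradicts triangularity.
- **$l=3$.** The points have distinct actions $a$. For some edge, $F^4$ differs at no fewer than $n/16=36\Delta_3^2/\Delta_4^2$ of them. This contradicts (B).
- **$l=4$.** The actions are again distinct. For some edge, $F^4$ differs at one of the points. This contradicts triangularity.

So each level occurs fewer than $72n$ times. The class $\chi_i$ has two terms, with magnitudes in the ratio $\gamma\Delta_3/\Gamma=24/\sqrt n$. The last two cases apply to it with $j$ in place of $a$. ∎

### 8.3 Technical Lemmas

**Lemma 6 (Codes).** Let $N,M\ge2$ and $n\ge80M\log N$. There are $\zeta\in[M]^{N\times N}$ and $\beta\in\{0,1\}^{N\times N}$, with $\beta_{ii}=0$, such that every forest on $[N]$ with $n$ edges has the following properties.

1. For any $n$ cells $(j,z)\in[N]\times[M]$, some edge $\{i,i'\}$ has $\mathbf 1[z=\zeta_{ij}]\ne\mathbf 1[z=\zeta_{i'j}]$ on more than $n/(4M)$ of them.
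2. For any $n$ columns $j$, some edge has $\beta_{ij}\ne\beta_{i'j}$ on at least $n/16$ of them.

*Proof.* If $n\ge N$ there is no such forest, so assume $M\le n<N$. Draw $\zeta$ uniformly. Fix the cells and the forest, and let $n_j$ be the number of chosen cells in column $j$. Root each tree and reveal its rows from the root outward.

Given the parent's row, a child disagrees with it on some chosen cell of column $j$ with probability $n_j/M$ or $1-1/M$. Both are at least $n_j/(2M)$, and the columns are independent. By Chernoff's bound, the edge fails property 1 with conditional probability at most $e^{-n/(16M)}$.

All $n$ edges fail with probability at most $e^{-n^2/(16M)}\le N^{-5n}$. There are at most $N^{4n}$ choices of cells and forest, so a suitable $\zeta$ exists.

For property 2, take such a matrix $\zeta'$ with $M=2$ and put $\beta_{ij}=\mathbf 1[\zeta'_{ij}=1,\ i\ne j]$. Clearing the diagonal loses at most two disagreements, and $n/8-2\ge n/16$. ∎

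**Lemma 7 (Bounded multipliers).** For $\chi^2$ and KL, the instances of Theorem 1 satisfy Assumption 3 with $B=O_\sigma(H/\varepsilon)$.

*Proof.* By (2), $\ell(v;\theta)$ is nondecreasing in $v$ and at most $v$. Suppose $\mathbb E\ell(X;\theta)\ge-1$ for a law on $[v_0,H]$ with mass $p'$ at $v_0$. Then $|\ell(\cdot;\theta)|\le(H+1)/p'$ on $[v_0,H]$.

This covers deterministic transitions and the entry path. There the next values do not depend on $f$, and $p'\ge\varepsilon$.

It also covers the middle step. Each multiplier used there has $\mathbb E\ell\ge-1$ under some $R_m$. Moreover $\psi(R_m(0))=1-m\ge\frac38$, which bounds $R_m(0)$ below in terms of $\sigma$.

At the root, next values lie in $[m_0,m_0+0.02]$ when $\kappa=1$, and in $[m_0+0.99,2]$ when $\kappa=-1$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the adversary leaves mass at least $\frac18$ on $\kappa=-1$. Since $\varepsilon$ is small, an $\varepsilon/2$-optimal multiplier has $\mathbb E\ell\ge m_0+0.11$.

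Substituting $t=2\cdot\mathbf 1[\kappa=1]$ in (2) gives $\mathbb E\ell\le m_0+0.02+\eta$, so $\eta\ge0.09$. Substituting the constants $t=1,0,2$ gives $\eta\le2/\sigma$ and $-\eta\le\nu\le4+2\eta$. The root multipliers therefore lie in a compact set depending only on $\sigma$, on which $\ell$ is bounded for $v\in[0,2]$. ∎
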